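# Nesterov acceleration without convexity for smooth functions on Grassmann and Stiefel manifolds of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove accelerated global rates for Nesterov-type accelerated gradient (AG) methods applied to nonconvex functions on a fixed compact manifold of dimension $d$, such as a Grassmann or Stiefel manifold. If the objective is of class $C^r$ with $r\ge3$, a deterministic AG method with restarts and regularization finds a point with gradient norm at most $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-\theta})$ steps as $\epsilon\to0$, where
$$\theta=\frac12+\frac{\min\{d,r\}-1/2}{r-1}.$$
For $C^\infty$ objectives the bound is $\epsilon^{-1/2-o(1)}$, which matches the exponent of convex optimization. For polynomial objectives on the Grassmann and Stiefel manifolds it is $\tilde{\mathcal O}(\epsilon^{-1/2})$, whereas the gradient method with a fixed stepsize can need $\Omega(\epsilon^{-1})$ steps. Without regularization, Nesterov's method with a fixed restart schedule reaches gradient norm at most $N^{-3/2+o(1)}$ within $N$ steps on every $C^\infty$ objective. No Łojasiewicz inequality or nondegeneracy is assumed. The constants are not explicit, and they depend on the manifold, including its dimension. The main tool is a quantitative Sard theorem that produces Lipschitz vector fields transversal to the level sets.

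**Keywords:** Riemannian optimization, Grassmann manifold, Stiefel manifold, accelerated gradient, global rate of convergence, quantitative Sard theorem

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30 · 14P10

## 1 Introduction

We study the computation of approximate stationary points of
$$\min_{x\in\mathcal M} f(x),\tag{1}$$
where $\mathcal M$ is a compact Riemannian manifold of dimension $d$ without boundary. Our leading examples are the Stiefel manifold $\mathrm{St}(n,p)$ of $n\times p$ matrices with orthonormal columns and the Grassmann manifold $\mathrm{Gr}(n,p)$ of $p$-dimensional subspaces of $\mathbb R^n$. Eigenvalue and electronic structure problems have this form [1, 11, 32]. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

For convex functions on Euclidean spaces, the benefit of Nesterov's accelerated gradient (AG) method [26] is well understood. The gradient method finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-1})$ steps, the AG method in $\mathcal O(\epsilon^{-2/3})$ steps, and the AG method with regularization in $\tilde{\mathcal O}(\epsilon^{-1/2})$ steps [27, 29]. This theory does not apply to (1), because geodesically convex functions on a compact connected manifold are constant.

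Zhu [36] carried the nonconvex AG method of Ghadimi and Lan [13] to the Grassmann and Stiefel manifolds and proved the bound $\mathcal O(\epsilon^{-2})$. This equals the bound for the gradient method [7], although the experiments in [36] show much smaller iteration counts than those of a basic gradient method; see also [30]. Criscitiello and Boumal [10] obtained $\tilde{\mathcal O}(\epsilon^{-7/4})$ for functions with Lipschitz Hessian, using gradients of pullbacks. Acceleration for the symmetric eigenvalue problem is studied in [2].

In Euclidean spaces, the exponent $7/4$ is attained by several momentum methods [8, 14, 15, 21, 23], and it improves to $5/3$ if the third derivative is Lipschitz [8]. Further smoothness does not help as long as the constants must be independent of the dimension [34, 35]. For a fixed semialgebraic function with bounded gradient trajectories, the gradient method [16] and methods with constant momentum [17] need $\mathcal O(\epsilon^{-1})$ steps. Thus the convex rate of the gradient method is known to survive in that setting.

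We show that the accelerated convex rates survive as well, and that compactness and smoothness suffice. We consider two methods. Algorithm 1 is Nesterov's method with a fixed restart schedule. Algorithm 2 adds regularization. Theorems 2 and 3 bound their numbers of steps by $\tilde{\mathcal O}(\epsilon^{-\theta})$ as $\epsilon\to0$, with the following exponents $\theta$.

| Objective | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $C^r$, $3\le r\le d$ | $2$ | $\frac32+\frac1{2(r-1)}$ |
| $C^r$, $r\ge\max\{d,3\}$ | $\frac{2(r+2d-2)}{3r-2}$ | $\frac12+\frac{2d-1}{2(r-1)}$ |
| $C^\infty$ | $\frac23+o(1)$ | $\frac12+o(1)$ |
| polynomial, on $\mathrm{Gr}(n,p)$ or $\mathrm{St}(n,p)$ | $\frac23$ | $\frac12$ |

The first row gives $7/4$ for $r=3$ and $5/3$ for $r=4$. These familiar exponents therefore belong to a single sequence whose limit is the convex exponent $1/2$. Only in the second row does Algorithm 2 use the value of $r$. The bounds for $C^r$ functions are uniform over all initial points and all functions with a given bound on the $C^r$ norm. In particular, they involve no eigenvalue gaps or Łojasiewicz exponents.

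The idea of the proof is as follows. The usual Lyapunov analysis of the AG method [31] pairs the momentum with the vector field $x-x^*$. This field is Lipschitz, and by convexity $f$ increases along it. We prove that a smooth function admits a substitute for this field near all but a few of its levels (Theorem 1). This strengthens Yomdin's quantitative Sard theorem for real-valued functions [33], which bounds the gradient from below on such levels but does not control a Lipschitz constant. The proof combines Yomdin's polynomial approximation scheme with the finiteness principle of Fefferman and Shvartsman [12]. Lipschitz vector fields play a related role in Mostowski's theory of stratifications [25].

Two limitations should be stated. First, our constants depend on the manifold and are not explicit, unlike those of [10]. Second, the results concern the AG iteration and are not claims of optimal oracle complexity. In fixed dimension, methods that reconstruct higher derivatives or subdivide the domain can use fewer evaluations; see [9, 35].

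Section 2 collects the tools, and Section 3 states the algorithms. Section 4 contains the proofs and a comparison with the gradient method. Section 5 discusses implementation, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Geometry, retraction and vector transport

Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. We fix a smooth retraction $R:T\mathcal M\to\mathcal M$ and a smooth vector transport $\mathcal T$ [1]. Thus $R_x(0)=x$ and $d(R_x)_0=\mathrm{id}$, and $\mathcal T_s:T_x\mathcal M\to T_{R_x(s)}\mathcal M$ is linear with $\mathcal T_0=\mathrm{id}$.

We also fix a smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space with $\|d\iota\|\le1$, and write $|x-z|:=\|\iota(x)-\iota(z)\|$. By compactness this distance is equivalent to the Riemannian distance. Moreover,
$$\big\|\nabla_x|x-z|^2\big\|\le2|x-z|.\tag{2}$$

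On $\mathrm{St}(n,p)$ we use the canonical metric [11] and the Cayley retraction and transport [32, 36]:
$$R_X(s)=Q_sX,\qquad\mathcal T_s\xi=Q_s\xi,\qquad Q_s=\big(I-\tfrac12\Omega_s\big)^{-1}\big(I+\tfrac12\Omega_s\big),\tag{3}$$
where $\Omega_s=(I-\frac12XX^\top)sX^\top-Xs^\top(I-\frac12XX^\top)$. We take $\iota(X)=X/\sqrt2$. On $\mathrm{Gr}(n,p)$ we represent points by $X\in\mathrm{St}(n,p)$ and tangent vectors by matrices $s$ with $X^\top s=0$. We again use (3), and take $\iota(X)=XX^\top/\sqrt2$.

### 2.2 Semialgebraic sets and Lipschitz selections

We use the following standard facts [5, 6].

- A set defined by a first-order formula in semialgebraic sets is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is $C^1$ outside a finite set.
- In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.

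We also use the following result [12, Theorem 1.1].

**Finiteness principle.** *For each $d$ there is $\gamma\ge1$ with the following property. Let $S$ be a metric space, and let $K(u)\subset\mathbb R^d$ be nonempty, compact and convex for each $u\in S$. If the restriction of $K$ to every subset of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $K$ has a $\gamma\lambda$-Lipschitz selection.*

## 3 Accelerated gradient algorithms

We absorb the stepsize $\alpha$ into the function, so the iteration is applied to $\varphi=\alpha f$ or to a regularization of it. An *epoch* of length $T$ from $x$ starts with $x_0=x$ and $m_0=0$. For $k=0,\dots,T-1$ it performs the *step*
$$\begin{cases}g_k=\nabla\varphi(x_k),\qquad w_k=m_k-g_k,\qquad s_k=\beta_kw_k-g_k,\\ x_{k+1}=R_{x_k}(s_k),\qquad m_{k+1}=\mathcal T_{s_k}(\beta_kw_k),\end{cases}\qquad\beta_k=\frac k{k+3}.\tag{4}$$
Its output $\mathrm{AG}(\varphi,x,T)$ is a point among $x_0,\dots,x_T$ with the least value of $\varphi$.

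In a Euclidean space, (4) is the standard method $y_k=x_k-g_k$, $x_{k+1}=y_k+\beta_k(y_k-y_{k-1})$. This is the three-sequence scheme underlying [13, 36], with stepsizes of the kind normally reserved for convex problems. On a manifold, (4) differs from the algorithms of [36] and needs no inverse retraction.

The first algorithm gives equal time to all dyadic epoch lengths, in the spirit of [22].

> **Algorithm 1: Restarted AG method**
>
> Input: $x\in\mathcal M$ and $\alpha>0$.
>
> For stages $l=1,2,\dots$ and for $i=1,\dots,l$, perform the update $x\leftarrow\mathrm{AG}(\alpha f,x,2^i)$ a total of $2^{l-i}$ times.

The second algorithm accumulates regularization terms, an idea developed for convex problems by Allen-Zhu [3] and by Lan, Ouyang and Zhang [19]. Here a term is removed again once sufficient descent has been made. Given $\alpha,\epsilon>0$ with $\alpha\epsilon\le1$ and $\tau\in[0,\frac12]$, put
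$$\eta=\frac{\alpha\epsilon}6,\qquad q=\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad\delta_j=\eta^2q^{2j},\qquad\mu_j=q^{-2j-2},\qquad T_j=q^{j+2}.\tag{5}$$
Let $J$ be the least integer with $\delta_J\ge\eta^{1+\tau}$. Then $q\ge2$ and $1\le J\le q$.

> **Algorithm 2: Regularized AG method**
>
> Input: $x\in\mathcal M$, $\alpha$, $\epsilon$ and $\tau$.
>
> Repeat:
> - Compute $y=\mathrm{AG}(\alpha f,x,T_{J+1})$.
> - If $\alpha f(y)\le\alpha f(x)-\delta_J$, set $x\leftarrow y$. Otherwise set $x\leftarrow\mathrm{Descend}(\alpha f,x,J)$.
>
> **Descend**$(\varphi,z,j)$ for $j\ge1$:
> 1. Set $\hat\varphi=\varphi+\mu_j|\cdot-z|^2$ and $x=z$.
> 2. While $\varphi(x)>\varphi(z)-\delta_j$:
>    - Compute $y=\mathrm{AG}(\hat\varphi,x,T_j)$.
>    - If $\hat\varphi(y)\le\hat\varphi(x)-\delta_{j-1}$, set $x\leftarrow y$. Otherwise set $x\leftarrow\mathrm{Descend}(\hat\varphi,x,j-1)$.
> 3. Return $x$.
>
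> **Descend**$(\varphi,z,0)$: If $\|\nabla\varphi(z)\|\le2\eta$, stop the whole algorithm and output $z$. Otherwise return $R_z(-\nabla\varphi(z))$.

A call at level $0$ counts as one step. In both algorithms, the numbers of function and gradient evaluations are at most proportional to the number of steps.

## 4 Convergence

Let $\|f\|_{C^r}$ be the largest supremum norm of the covariant derivatives of $f$ of orders $0,\dots,r$.

**Assumption 1** *One of the following holds.*

(a) *$r\ge3$ is an integer, $f\in C^r(\mathcal M)$, and $\|f\|_{C^r}\le A$.*

(b) *$\mathcal M$ is $\mathrm{St}(n,p)$ or $\mathrm{Gr}(n,p)$ with the choices of Section 2.1, $f$ is given by a polynomial of degree at most $D$ in the entries of $X$, and $\|f\|_{C^3}\le A$. In this case we set $r=\infty$.*

**Assumption 2** *For some $L\ge1$ we have $0<\alpha\le\frac1{8L}$, and for all $x\in\mathcal M$ and $s\in T_x\mathcal M$,*
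$$\|\mathrm{Hess}f(x)\|\le L,\qquad f(R_x(s))\le f(x)+\langle\nabla f(x),s\rangle+\frac L2\|s\|^2.\tag{6}$$

Assumption 2 only restricts the stepsize. Indeed, (6) holds with $L$ proportional to $\|f\|_{C^2}$: use Taylor's formula for $\|s\|\le1$, and the boundedness of $f$ and $\nabla f$ for $\|s\|\ge1$.

We write
$$\kappa=\min\{d/r,1\},\qquad\sigma=\frac1{r-1},$$
with $\kappa=\sigma=1/r=0$ in case (b). The positive constants $C,C_i,c_i$ and those implied by $\mathcal O(\cdot)$ depend only on $\mathcal M,R,\mathcal T,\iota,r,A,D$, unless stated otherwise. The value of $C$ may change from line to line.

Call $\varphi$ *admissible* if it satisfies Assumption 1 with $A+1$ and $\max\{D,2\}$ in place of $A$ and $D$, and satisfies (6) with $\frac14$ in place of $L$. The functions $|\cdot-z|^2$ have derivatives bounded uniformly in $z$, and in case (b) they are polynomials of degree at most two on $\mathcal M$. Hence there is a constant $\bar\mu>0$ such that, under Assumptions 1 and 2,
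$$\alpha f+\sum_ja_j|\cdot-z_j|^2\ \text{ is admissible whenever } a_j\ge0\text{ and }\sum_ja_j\le\bar\mu.\tag{7}$$

### 4.1 A Sard theorem with Lipschitz vector fields

We begin with a bound on logarithmic derivatives. It is related to the Bernstein inequalities for algebraic functions in [28].

**Lemma 1** *Let $\{h_a\}$ be a semialgebraic family of real functions defined on subsets of $\mathbb R$. There is $C$, depending only on the family, such that for all $a$ and $\lambda>0$, the function $h_a$ is differentiable with $|h_a'|\le\lambda|h_a|$ outside a subset of its domain of measure at most $C/\lambda$.*

*Proof.* Write $h=h_a$. Apart from finitely many points, the exceptional set consists of a bounded number of open intervals on which $h$ is $C^1$, has no zero, and satisfies $|h'|>\lambda|h|$. It suffices to prove that $\lambda|I|\le C$ for every bounded interval $I$ with these properties.

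The graphs of the family are described by sign conditions on finitely many polynomials in $(a,t,y)$. The graph of $h$ has empty interior, so it lies in the zero set of the product of those polynomials that do not vanish identically at the given $a$. Rescale $I$ to $(0,1)$. We obtain
$$\sum_{i=0}^\ell Q_i(t)h(t)^i=0,\qquad\big|(\log|h|)'\big|>\lambda|I|\qquad\text{on }(0,1).$$
Here the $Q_i$ are polynomials of degree at most $\ell$, not all zero, and $\ell\ge1$ depends only on the family.

Let $\|Q_i\|$ be the maximum of $|Q_i|$ on $[0,1]$. By the Remez inequality, there is $c=c(\ell)\in(0,1)$ such that $|Q_i(t)|\ge c\|Q_i\|$ for all $i$ on a set of measure at least $\frac12$. For $t$ in this set, choose $i$ maximizing $\|Q_i\||h(t)|^i$. Since the sum vanishes, some $j\ne i$ satisfies
$$\frac c\ell\le\frac{\|Q_j\|}{\|Q_i\|}|h(t)|^{j-i}\le1.$$
Thus $\log|h(t)|$ lies in one of at most $(\ell+1)^2$ fixed intervals of length at most $\log(\ell/c)$. As $\log|h|$ is monotone, we get $\frac12\lambda|I|\le(\ell+1)^2\log(\ell/c)$. □

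Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. It is essential that the next lemma puts no bound on the coefficients of $F$.

**Lemma 2** *Let $F$ be a quotient of polynomials of degree at most $\ell$ whose denominator has no zero in $\mathbb B$. There is a union $\Sigma$ of at most $C(d,\ell)$ intervals of length one with the following property. For each $t\notin\Sigma$, the set $S_t=\{u\in\mathbb B:|F(u)-t|\le1\}$ admits a $1$-Lipschitz map $v:S_t\to\mathbb B$ with $\langle v,\nabla F\rangle\ge1$.*

*Proof.* Let $\gamma$ be the constant of the finiteness principle. Call $t$ *bad* if there are points $u_1,\dots,u_{2^d}\in S_t$, not necessarily distinct, for which the system
$$\|v_i\|\le1,\qquad\langle v_i,\nabla F(u_i)\rangle\ge1,\qquad\|v_i-v_j\|\le\gamma^{-1}\|u_i-u_j\|\qquad(1\le i,j\le2^d)\tag{8}$$
has no solution. If $t$ is not bad, then the sets $K(u)=\{v\in\mathbb B:\langle v,\nabla F(u)\rangle\ge1\}$ are nonempty for $u\in S_t$, and the finiteness principle gives the required map.

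It remains to cover the bad values. Badness is a semialgebraic condition on $t$ and the coefficients of $F$. The bad set therefore has a bounded number of components, and we only need to bound its measure. For bad $t$, choose points $u_i(t)$ as above, semialgebraically in $t$ and the coefficients. Put
$$e_i(t)=F(u_i(t))-t\in[-1,1].$$

Apply Lemma 1 with $\lambda=1/(6\gamma\sqrt d)$ to the functions
$$2+u_i^{(l)},\qquad2+e_i,\qquad u_i^{(l)}-u_j^{(l)},$$
where the superscript denotes a coordinate. Functions of the first two kinds take values in $[1,3]$. Hence, for all bad $t$ outside a set of measure at most $C(d,\ell)$, the derivatives exist and satisfy
$$\|u_i'\|\le3\lambda\sqrt d\le\tfrac12,\qquad|e_i'|\le\tfrac12,\qquad\|u_i'-u_j'\|\le\lambda\|u_i-u_j\|.$$
At such a $t$ the chain rule gives $\langle u_i',\nabla F(u_i)\rangle=1+e_i'\ge\frac12$. Then $v_i=2u_i'(t)$ solves (8), contrary to the choice of the points. So the whole bad set has measure at most $C(d,\ell)$. □

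For a vector field $W$ on a subset of $\mathcal M$, let $\mathrm{Lip}(W)$ be the Lipschitz constant of $x\mapsto d\iota_x(W(x))$ with respect to the Riemannian distance.

**Theorem 1** *There are $c_1\in(0,1]$ and $C$ with the following property. Let $\varphi$ be admissible, $z\in\mathcal M$, $0<\rho\le c_1$ and $\Delta>0$. If $r<\infty$, assume that $\rho^r\le\Delta$. Then for every $t$ outside a union of at most $C$ intervals of length $\Delta$, the set*
$$\{x\in\mathcal M:\mathrm{dist}(x,z)\le\rho,\ |\varphi(x)-t|\le\Delta\}$$
*carries a vector field $W$ such that*
$$\langle W,\nabla\varphi\rangle\ge\Delta,\qquad\|W\|\le C\rho,\qquad\mathrm{Lip}(W)\le C.\tag{9}$$

*Proof.* Identify $T_z\mathcal M$ isometrically with $\mathbb R^d$, and let $\psi(u)=R_z(2\rho u)$ for $u\in\mathbb B$. Since $d(R_z)_0=\mathrm{id}$ and $\mathcal M$ is compact, we can choose $c_1$ so small that $\psi(\mathbb B)$ contains the closed ball of radius $\rho$ about $z$ and
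$$\mathrm{dist}(\psi(u),\psi(\tilde u))\ge\rho\|u-\tilde u\|.\tag{10}$$

In case (a), let $F$ be the Taylor polynomial of $\varphi\circ\psi$ at $0$ of degree $r-1$. The derivatives of $\varphi\circ\psi$ of order $r$ are $\mathcal O(\rho^r)$, so
$$|\varphi\circ\psi-F|+\|\nabla(\varphi\circ\psi-F)\|\le C_1\Delta\quad\text{on }\mathbb B.\tag{11}$$
In case (b), let $F=\varphi\circ\psi$, so that (11) is trivial. By (3), this is a rational function of bounded degree. Its denominator is a power of $\det(I-\frac12\Omega_{2\rho u})$, which has no zero because $\Omega_{2\rho u}$ is skew-symmetric.

Apply Lemma 2 to $F/\Delta'$, where $\Delta'=(1+C_1)\Delta$. For $t$ outside at most $C$ intervals of length $\Delta$, we obtain a $1$-Lipschitz map $v$ on $\{u\in\mathbb B:|F(u)-t|\le\Delta'\}$ with $\|v\|\le1$ and $\langle v,\nabla F\rangle\ge\Delta'$. By (11), its domain contains $\{u\in\mathbb B:|\varphi(\psi(u))-t|\le\Delta\}$, and $\langle v,\nabla(\varphi\circ\psi)\rangle\ge\Delta$.

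Set $W(\psi(u))=d\psi_u(v(u))$. The first and second derivatives of $\iota\circ\psi$ are $\mathcal O(\rho)$. Together with (10), this gives (9). □

**Remark 1** Let $r<\infty$, let $\Delta$ be small, and cover $\mathcal M$ by $\mathcal O(\Delta^{-d/r})$ balls of radius $\rho=\Delta^{1/r}$. The first two inequalities in (9) then give $\|\nabla\varphi\|\ge\Delta^{1-1/r}/C$ on all levels outside $\mathcal O(\Delta^{-d/r})$ intervals of length $\Delta$. This is Yomdin's estimate [33]. Theorem 1 adds the third inequality without increasing the order of the exceptional set.

### 4.2 Analysis of one epoch

We first record the expansions that we need. Let $\varphi$ be admissible, $\|s\|\le2$, and $c(t)=R_x(ts)$ for $0\le t\le1$. Let $P_t$ be parallel transport along $c$ from $0$ to $t$, and put $P=P_1$. The operators $P^{-1}d(R_x)_s$ and $P^{-1}\mathcal T_s$ depend smoothly on $(x,s)$ and equal the identity at $s=0$. Hence
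$$P_t^{-1}c'(t)=s+\mathcal O(\|s\|^2),\qquad P^{-1}\mathcal T_s=\mathrm{id}+\mathcal O(\|s\|).\tag{12}$$
Put $g=\nabla\varphi(x)$, $H=\mathrm{Hess}\,\varphi(x)$ and $g^+=P^{-1}\nabla\varphi(c(1))$. The bound on the third derivative gives
$$P_t^{-1}\nabla\varphi(c(t))=g+tHs+\mathcal O(\|s\|^2).\tag{13}$$
Integrating $\langle\nabla\varphi(c(t)),c'(t)\rangle$, we obtain
$$\varphi(c(1))-\varphi(x)=\tfrac12\langle g+g^+,s\rangle+\mathcal O\big(\|s\|^2(\|s\|+\|g\|)\big).\tag{14}$$

**Definition 1** *A point $x$ is $(T,\delta)$-trapped for $\varphi$ if the epoch (4) from $x$ satisfies $\varphi(x_k)>\varphi(x)-\delta$ for $0\le k\le T$.*

The next lemma is an instance of the "improve or localize" principle of [15]; see also [21]. The trapezoidal rule (14) has also been used to analyze nonconvex AG methods in [23].

**Lemma 3** *There is $c_0\in(0,1]$ with the following property. If $\varphi$ is admissible, $T\ge1$, $T\sqrt\delta\le c_0$, and $x$ is $(T,\delta)$-trapped, then*
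$$\|w_k\|^2+\|g_k\|^2\le24\delta,\qquad|\varphi(x_k)-\varphi(x)|\le\delta\qquad(0\le k<T),\tag{15}$$
*and*
$$\sum_{k=0}^{T-1}\|g_k\|^2\le C\delta.\tag{16}$$

*Proof.* Put $\nu_k^2=\|w_k\|^2+\|g_k\|^2$ and
$$\begin{aligned}E_k&=\varphi(x_k)+\tfrac12\|m_k\|^2-\tfrac12\langle g_k,m_k\rangle-\tfrac14\|g_k\|^2\\&=\varphi(x_k)+\tfrac12\|w_k\|^2+\tfrac12\langle g_k,w_k\rangle-\tfrac14\|g_k\|^2.\end{aligned}$$
We omit the index $k$ when no confusion can arise. Use (6) with constant $\frac14$, together with $\|s\|^2\le2\nu^2$ and $\frac12|\langle g,w\rangle|\le\frac16\|w\|^2+\frac38\|g\|^2$. This gives
$$E_k-\varphi(x_{k+1})\ge\tfrac12\|w\|^2+(\tfrac12-\beta)\langle g,w\rangle+\tfrac34\|g\|^2-\tfrac14\nu^2\ge\tfrac1{12}\nu^2.\tag{17}$$

Suppose that $\nu_k\le1$, and put $b_k=\|g+g^+\|$. By (12), $P^{-1}m_{k+1}=\beta w+\mathcal O(\nu^2)$. Insert this and (14) into the first expression for $E_{k+1}$, and subtract the second expression for $E_k$. The result is
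$$E_{k+1}-E_k=-\frac14b^2-\frac{1-\beta}2\Big(\langle g,w\rangle+(1+\beta)\|w\|^2\Big)+\mathcal O(\nu^3).$$
By (13), $2g=(g+g^+)-Hs+\mathcal O(\nu^2)$. Since $\|H\|\le\frac14$, it follows that $\|g\|\le\frac47b+\frac17\|w\|+C\nu^2$. Therefore
$$-\langle g,w\rangle-\|w\|^2\le\tfrac47b\|w\|-\tfrac67\|w\|^2+C\nu^3\le\tfrac2{21}b^2+C\nu^3.$$
As $\frac14-\frac1{21}>\frac15$, we conclude that
$$E_{k+1}\le E_k-\tfrac15b_k^2+C\nu_k^3.\tag{18}$$

We claim that $E_k\le\varphi(x)+k\delta/T$ for $0\le k\le T$. This holds for $k=0$. If it holds for some $k<T$, then (17) and the trapping give $\nu_k^2\le24\delta$. For small $c_0$ we have $\nu_k\le1$, and the last term in (18) is at most $\delta/T$. This proves the claim by induction. Since also $\varphi(x_{k+1})\le E_k$, we obtain (15). Summing (18) and using $E_{T-1}\ge\varphi(x_T)>\varphi(x)-\delta$ yields
$$\sum_{k=0}^{T-2}b_k^2\le10\delta.\tag{19}$$

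To prove (16), let $1\le k\le T-2$. Let $g^-$ and $s^-$ be the parallel transports of $g_{k-1}$ and $s_{k-1}$ to $x_k$ along the preceding step. By (4) and (12),
$$s^-=m_k-g^-+\mathcal O(\delta),\qquad s_k=m_k-2g_k-(1-\beta_k)w_k.$$
Note that $(1-\beta_k)\|w_k\|+\delta\le C\sqrt\delta/k$. With $H=\mathrm{Hess}\,\varphi(x_k)$, formula (13) and the Lipschitz continuity of the Hessian give
$$g^+-2g_k+g^-=H(s_k-s^-)+\mathcal O(\delta)=H(g^--2g_k)+\mathcal O(\sqrt\delta/k).$$
Now $4g_k=(g^++g_k)+(g_k+g^-)-(g^+-2g_k+g^-)$ and $\|g^--2g_k\|\le b_{k-1}+3\|g_k\|$. Hence
$$3\|g_k\|\le b_k+2b_{k-1}+C\sqrt\delta/k.$$
Square, sum, and use (19). The terms $k=0$ and $k=T-1$ are covered by (15). □

The following lemma takes the place of convexity. It says that an epoch can be trapped at only a few levels.

**Lemma 4** *There are $c_2\in(0,c_0]$ and $C$ with the following property. Let $\varphi$ be admissible, $z\in\mathcal M$, $0<\delta\le1$, $T\ge3$, and $T\sqrt\delta\le c_2\delta^{1/r}$. Then the set*
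$$\{\varphi(x):x\text{ is }(T,\delta)\text{-trapped},\ |x-z|\le T\sqrt\delta\}$$
*is covered by at most $C$ intervals of length $\delta$.*

*Proof.* By (15), for each such $x$ the iterates $x_0,\dots,x_{T-1}$ lie within distance $\rho:=C_2T\sqrt\delta$ of $z$. Choose $c_2\le c_0$ with $C_2c_2\le c_1$. Then $\rho\le c_1$, and $\rho^r\le\delta$ if $r<\infty$. Apply Theorem 1 with $\Delta=K\delta$, where the constant $K\ge1$ will be fixed below. It suffices to show that $t=\varphi(x)$ lies in one of the exceptional intervals.

Suppose that it does not. By (15), the field $W$ of Theorem 1 is defined at $x_0,\dots,x_{T-1}$. Put $V_k=\langle W(x_k),m_k\rangle$. Parallel transport $P$ along step $k$ changes the image of a vector $\xi$ under $d\iota$ by $\mathcal O(\|s_k\|\|\xi\|)$. Thus (9), (12) and (15) give, for $k\le T-2$,
$$P^{-1}W(x_{k+1})=W(x_k)+\mathcal O(\sqrt\delta),\qquad P^{-1}m_{k+1}=\beta_k(m_k-g_k)+\mathcal O(\delta).$$
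Taking the inner product and using $\langle W(x_k),g_k\rangle\ge K\delta$, we find
$$V_{k+1}\le\beta_k(V_k-K\delta)+C_3\delta,$$
where $C_3$ does not depend on $K$.

For $k\ge1$ we have $\beta_k\ge\frac14$, so $V_{k+1}\le\beta_k(V_k-K'\delta)$ with $K'=K-4C_3$. Since $m_1=0$, we have $V_1=0$, and induction gives
$$V_k\le-\tfrac14K'\delta(k-1)\qquad(1\le k\le T-1).$$
For $K'>0$ this implies $V_{T-1}\le-K'T\delta/12$. On the other hand, (9) and (15) give $|V_{T-1}|\le C\rho\sqrt\delta\le C_4T\delta$, with $C_4$ independent of $K$. Choosing $K>4C_3+12C_4$ gives a contradiction. □

**Lemma 5** *Let $\varphi$ be admissible, $0<\delta\le1$, and $T\ge\delta^{1/r-1/2}$. Suppose that the points $z_0,\dots,z_M$ satisfy*
$$\varphi(z_{i+1})\le\min\big\{\varphi(z_i)-\delta,\ \varphi(\mathrm{AG}(\varphi,z_i,T))\big\}\qquad(0\le i<M).$$
*Then $M\le C\delta^{-\kappa}\log(2/\delta)$.*

*Proof.* Let $\delta\le\Delta\le1$. We first show that the values of $\varphi$ at all $(T,\Delta)$-trapped points are covered by $C\Delta^{-\kappa}$ intervals of length $\Delta$. Since $\varphi$ is bounded, $C/\Delta$ intervals always suffice. Put $T'=\lfloor c_2\Delta^{1/r-1/2}\rfloor\le T$. If $T'<3$, then $\Delta$ is bounded below and there is nothing more to prove. Otherwise, cover $\mathcal M$ by $C\Delta^{-d/r}$ balls of radius $T'\sqrt\Delta\ge\frac12c_2\Delta^{1/r}$. A $(T,\Delta)$-trapped point is $(T',\Delta)$-trapped, so Lemma 4 applies in each ball.

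Now take $\Delta=2^l\delta\le1$ with $l\ge1$, and consider the indices $i$ for which $\varphi(z_i)-\varphi(z_{i+1})\in[\Delta/2,\Delta)$. The corresponding points $z_i$ are $(T,\Delta)$-trapped, and their values are at least $\Delta/2$ apart. Hence there are at most $C\Delta^{-\kappa}\le C\delta^{-\kappa}$ of them. There are at most $\log_2(1/\delta)$ values of $l$. Every remaining index gives a decrease larger than $\frac12$, so there are at most $C$ of those. □

### 4.3 Convergence of Algorithm 1

**Theorem 2** *Under Assumptions 1 and 2, let $G_N$ be the least norm of $\nabla f$ evaluated during the first $N$ steps of Algorithm 1. For every initial point and all $N\ge2$,*
$$G_N\le\frac C\alpha\Big(\frac{\log^2N}N\Big)^\omega,\qquad\omega=\frac{3/2-1/r}{1-2/r+2\kappa}.$$

*Proof.* Let $\varphi=\alpha f$, and let $\delta\in(0,\frac12]$ be so small that $T':=\lfloor c_0\delta^{1/r-1/2}\rfloor\ge1$. Let $T=2^i$ be the least power of two with $T\ge\delta^{1/r-1/2}$. Let $l\ge i$ be the least integer for which $2^{l-i}$ exceeds the bound in Lemma 5.

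Stage $l$ contains $2^{l-i}$ consecutive epochs of length $T$. By Lemma 5, one of them decreases $\varphi$ by less than $\delta$. Its initial point is $(T',\delta)$-trapped, so by (16) it contains a step with
$$\alpha^2\|\nabla f(x_k)\|^2\le C\delta/T'\le C\delta^{3/2-1/r}.$$
The number of steps up to the end of stage $l$ is at most
$$2l\,2^l\le C\delta^{-a}\log^2(2/\delta),\qquad a=\tfrac12-\tfrac1r+\kappa>0.$$
For large $N$, this is at most $N$ if we take $\delta=(C'N^{-1}\log^2N)^{1/a}$ with a sufficiently large constant $C'$. This proves the bound for large $N$. For the remaining $N$ it follows from $\|\nabla\varphi\|\le A$. □

### 4.4 Convergence of Algorithm 2

By (5),
$$\rho_j:=\sqrt{\delta_j/\mu_j}=\eta q^{2j+1}=T_j\sqrt{\delta_{j-1}},\qquad\mu_j\rho_j=\eta/q.\tag{20}$$
In this subsection $\eta$ is smaller than a suitable constant, so $q$ is large. Since $\sum_{j\ge1}\mu_j\le2q^{-4}$, all functions used in Algorithm 2 are then admissible by (7). Put
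$$\Lambda=\eta^{-(1-\sigma)/2}.$$

**Lemma 6** *Let Assumptions 1 and 2 hold and let $\eta$ be sufficiently small. Each call $\mathrm{Descend}(\varphi,z,j)$ in Algorithm 2 either stops the algorithm or returns a point $x$ with $\varphi(x)\le\varphi(z)-\delta_j$. For $j\ge1$:*

(i) *its loop makes at most $q^2$ passes, each starting at a point $x$ with $|x-z|\le\rho_j$;*

(ii) *if $T_j\le\Lambda$, then at most $q$ of these passes call level $j-1$.*

*Proof.* At level $0$, a returned point decreases $\varphi$ by at least $\frac78(2\eta)^2\ge\delta_0$, by admissibility. Let $j\ge1$. By induction, each pass either stops the algorithm or decreases $\hat\varphi$ by at least $\delta_{j-1}$. After $i$ completed passes,
$$\varphi(x)+\mu_j|x-z|^2=\hat\varphi(x)\le\varphi(z)-i\delta_{j-1}.$$
A further pass requires $\varphi(x)>\varphi(z)-\delta_j$. This forces $i<q^2$ and $\mu_j|x-z|^2<\delta_j$, which proves the first assertion and (i).

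If $T_j\le\Lambda$, then $\delta_{j-1}=q^{-6}\eta^2T_j^2\le q^{-6}\eta^{1+\sigma}\le1$. Since $(1+\sigma)(1-1/r)=1$ and $r\ge3$,
$$\frac{T_j\sqrt{\delta_{j-1}}}{\delta_{j-1}^{1/r}}=\frac{q^3\delta_{j-1}^{1-1/r}}\eta\le q^{3-6(1-1/r)}\le\frac1q\le c_2.$$
Thus Lemma 4 applies to $\hat\varphi$ with $T=T_j$ and $\delta=\delta_{j-1}$. Level $j-1$ is called only at $(T_j,\delta_{j-1})$-trapped points. By (i) and (20), these points satisfy $|x-z|\le T_j\sqrt{\delta_{j-1}}$. Their values under $\hat\varphi$ are at least $\delta_{j-1}$ apart. Their number is therefore bounded by a constant, which is at most $q$ for small $\eta$. □

We can now prove the main result.

**Theorem 3** *Let Assumptions 1 and 2 hold and let $0\le\tau\le\sigma$. There are constants $c_3$ and $C$ such that, for every initial point and all $\epsilon\le c_3/\alpha$, Algorithm 2 outputs an $\epsilon$-stationary point of $f$ after at most*
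$$C(\alpha\epsilon)^{-\theta(\tau)}\log^{11}\frac1{\alpha\epsilon}$$
*steps, where*
$$\theta(\tau)=\frac{1+\sigma}2-\tau+\kappa(1+\tau).$$
*In case (a),*
$$\theta(\sigma)=\frac12+\frac{\min\{d,r\}-1/2}{r-1},\qquad\theta(0)=\frac12+\frac1{2(r-1)}+\min\Big\{\frac dr,1\Big\}.$$
*In case (b), $\tau=0$ and $\theta(0)=\frac12$.*

*Proof.* We first check the output. When the algorithm stops, the active calls are $\mathrm{Descend}(\varphi_j,z_j,j)$ for $j=J,\dots,0$, where
$$\varphi_0=\alpha f+\sum_{j=1}^J\mu_j|\cdot-z_j|^2,\qquad\|\nabla\varphi_0(z_0)\|\le2\eta.$$
Lemma 6(i) gives $|z_{j-1}-z_j|\le\rho_j$. Hence $|z_0-z_j|\le\rho_1+\dots+\rho_j\le2\rho_j$. By (2), (20) and $J\le q$,
$$\alpha\|\nabla f(z_0)\|\le2\eta+4\sum_{j=1}^J\mu_j\rho_j\le6\eta=\alpha\epsilon.$$

Next we bound the largest number $N_j$ of steps used by a call at level $j$. Let $I$ be the largest integer with $q^{I+2}\le\Lambda$. Since $\Lambda\ge\eta^{-1/4}$, we have $I\ge0$ for small $\eta$. Since $q^J\ge\eta^{-(1-\tau)/2}\ge\Lambda$, we have $I<J$. Lemma 6 gives $N_0\le1$ and
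$$N_j\le q^{j+4}+qN_{j-1}\quad(1\le j\le I),\qquad N_j\le q^{j+4}+q^2N_{j-1}\quad(I<j\le J).$$
By induction, $N_j\le(j+1)q^{j+4}$ for $j\le I$, and $N_j\le(j+1)q^{2j-I+4}$ for $j\ge I$. The definitions of $J$ and $I$ give $q^{2J}\le q^2\eta^{\tau-1}$ and $q^{-I}\le q^3/\Lambda$. Therefore
$$N_J\le2q^{2J-I+5}\le2q^{10}\eta^{\tau-(1+\sigma)/2}.\tag{21}$$
The length $T_{J+1}=q^{J+3}$ of an epoch in the main loop obeys the same bound.

Finally we count the passes of the main loop. For small $\eta$,
$$\eta^{1+\sigma}\le\eta^{1+\tau}\le\delta_J\le q^2\eta^{1+\tau}\le1.$$
Thus $\eta\le\delta_J^{1-1/r}$, and so $T_{J+1}\ge\sqrt{\delta_J}/\eta\ge\delta_J^{1/r-1/2}$. A completed pass decreases $\alpha f$ by at least $\delta_J$. It also ends at a value no larger than that of the output of its epoch, because a rejected epoch decreases $\alpha f$ by less than $\delta_J$. Lemma 5 therefore bounds the number of passes by
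$$1+C\delta_J^{-\kappa}\log(2/\delta_J)\le Cq\,\eta^{-\kappa(1+\tau)}.$$
In particular, the algorithm stops. Multiplying by (21) proves the bound. □

**Corollary 1** *Let $f\in C^\infty(\mathcal M)$ and fix $\alpha$ as in Assumption 2. Then Algorithm 1 satisfies $G_N\le N^{-3/2+o(1)}$ as $N\to\infty$, and Algorithm 2 with $\tau=0$ finds an $\epsilon$-stationary point in at most $\epsilon^{-1/2-o(1)}$ steps as $\epsilon\to0$. Both bounds are uniform in the initial point.*

*Proof.* Neither algorithm depends on $r$ or $A$. Apply Theorems 2 and 3 for every finite $r\ge3$, and note that $\omega\to\frac32$ and $\theta(0)\to\frac12$ as $r\to\infty$. □

### 4.5 Comparison with the gradient method

The following elementary example shows that compactness and smoothness alone do not give these rates to the gradient method. It also shows that no tuning of the momentum or the restarts in (4), applied to $\alpha f$, gives a worst-case exponent below $\frac12$.

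**Proposition 1** *Let $\mathcal M$ be $\mathrm{Gr}(n,p)$ or $\mathrm{St}(n,p)$ with $n\ge p+2$ and the choices (3). For $0<\epsilon\le\frac14$ there are an initial point and a function $f(X)=\frac12\mathrm{Tr}(X^\top BX)$ with $\|B\|_2=1$ such that the following hold for every $\alpha>0$.*

(i) *The gradient method with stepsizes in $(0,\alpha]$ needs at least $\pi/(12\alpha\epsilon)$ steps to reach an $\epsilon$-stationary point.*

(ii) *If iteration (4) for $\alpha f$, with arbitrary $\beta_k\in[0,1]$ and arbitrary restarts from earlier iterates, reaches such a point in $N$ steps, then $N(N+3)\ge\pi/(6\alpha\epsilon)$.*

*Proof.* Let $B=\mathrm{diag}(0,\dots,0,4\epsilon,1,\dots,1)$, with $p$ zeros. With $e_i$ the standard basis vectors, put
$$X(t)=[e_1,\dots,e_{p-1},\ e_p\cos t+e_{p+1}\sin t].$$
Then $\|X'(t)\|=1$ and $\nabla f(X(t))=2\epsilon\sin(2t)X'(t)$. For $s=aX'(t)$, the matrix $Q_s$ rotates the plane of $e_p$ and $e_{p+1}$ by the angle $2\arctan(a/2)$. Hence the iterates started at $X(\pi/4)$ stay on this curve, the momenta stay tangent to it, and a step $s$ changes $t$ by at most $\|s\|$.

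The gradient norm exceeds $\epsilon$ while $|t-\pi/4|<\pi/6$. A gradient step has length at most $2\alpha\epsilon$, which proves (i). In (ii), step number $k=0,1,\dots$ has length at most $2\alpha\epsilon(k+2)$. The first $N$ steps therefore have total length at most $\alpha\epsilon N(N+3)$. □

These functions satisfy Assumption 1(b) and (6) with $A$, $D$ and $L$ independent of $\epsilon$. For a fixed $\alpha\le1/(8L)$, Algorithms 1 and 2 thus need only $\tilde{\mathcal O}(\epsilon^{-2/3})$ and $\tilde{\mathcal O}(\epsilon^{-1/2})$ steps on them.

## 5 Implementation details

On the Grassmann and Stiefel manifolds, $\Omega_s=UV^\top$ with
$$U=\big[s-\tfrac12XX^\top s,\ X\big],\qquad V=\big[X,\ \tfrac12XX^\top s-s\big].$$
Consequently $Q_s=I+U(I_{2p}-\frac12V^\top U)^{-1}V^\top$; see [32, 36]. A step of (4) applies this one matrix to the current point and to the momentum. It costs $\mathcal O(np^2)$ operations, with an absolute constant, in addition to the evaluation of $f$ and its gradient.

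The regularization terms are
$$|X-Z|^2=p-\mathrm{Tr}(Z^\top X)\ \text{ on }\mathrm{St}(n,p),\qquad|X-Z|^2=p-\|Z^\top X\|_{\mathrm F}^2\ \text{ on }\mathrm{Gr}(n,p).$$
Algorithm 2 stores at most $J\le q$ centers $Z$, so these terms add at most $\mathcal O(qnp^2)$ operations per step.

The linear eigenvalue problem and the sums of heterogeneous quadratic functions tested in [36] satisfy Assumption 1(b). The Karcher mean tested there is not globally smooth and is not covered by our theorems. The parameters (5) were chosen to simplify the proofs, and we report no numerical experiments.

## 6 Conclusions

On a fixed compact manifold, restarted AG methods applied to nonconvex $C^\infty$ functions attain the convex exponents $2/3$ and, with regularization, $1/2$, up to $o(1)$. For polynomials on the Grassmann and Stiefel manifolds the loss is only logarithmic, and for $C^r$ functions with $r\ge3$ we obtained explicit exponents. The role of convexity is played by the Lipschitz vector fields of Theorem 1.

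We have not shown that the exponents for finite $r$ are optimal for momentum methods. It also remains open whether the exponent $1/2$ can be reached without regularization, and how the constants grow with the dimension for structured objectives.
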